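# On the Single-View Fragments of Local First-Order Logics with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local first-order logic over finite unordered structures whose elements carry $D$ data values. We consider the sentences stating that all elements have one and the same, explicitly given, view of radius $r$. Their satisfiability problem is undecidable for all but finitely many pairs $(D,r)$ with $D\ge2$ and $r\ge1$. More precisely, it is undecidable from radius 3 with two values, from radius 2 with three values, and from radius 1 with a fixed, sufficiently large number of values. In the last case, a view is just a vector of integers of fixed dimension. These results also hold when the model must have a transitive automorphism group. Our construction further shows that it is undecidable whether a given finite vertex-transitive graph is the neighbourhood of every vertex in some finite graph.

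## 1 Introduction

Logics with data describe structures whose elements hold values, such as identifiers, that can be tested for equality. With two variables, satisfiability is decidable over data words [2] and over finite structures with two equivalence relations [12]. Without a bound on the number of variables, two values per element lead to undecidability [11].

Bollig, Sangnier and Stietel proposed locality as another way of limiting these logics [3, 5]. In their formulas, values are compared only inside the *view* of radius $r$ of an element. In [4] they classified the existential fragments. For $D\ge2$ values and $r\ge1$, satisfiability is decidable exactly when $r=1$ or $(D,r)=(2,2)$. Their undecidability proofs place a whole structure, of arbitrary size, inside one view.

Most correctness properties concern every element, so one would like to afford a universal quantifier, at least when the views are kept under control. We examine a very strong form of such control. There are no unary predicates, and the sentence prescribes a single finite view, up to isomorphism, for all elements. The usual encodings of tilings and machines do not apply, since they rely on elements of different kinds.

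We prove that satisfiability of these sentences is undecidable for every fixed pair $(D,r)$ such that (i) $D\ge2$ and $r\ge3$, or (ii) $D\ge3$ and $r\ge2$, or (iii) $D\ge D_0$ and $r\ge1$. Here $D_0$ is an absolute constant, which we do not evaluate. Cases (i) and (ii) cover the entire undecidable region of [4]. Case (iii) reaches into its decidable region, where a view consists of a fixed number of counts. All three results also hold if the model must have a transitive automorphism group. We do not settle the remaining pairs, namely $(2,2)$ and $(D,1)$ with $2\le D<D_0$.

The closest earlier question is the problem of Trahtenbrot and Zykov [17]: given a finite graph $H$, is there a graph in which the neighbours of each vertex induce $H$? Bulitko [6] proved this undecidable when infinite graphs are allowed, and Winkler [16] obtained undecidability for prescribed sets of neighbourhoods. In those problems, different edges at a vertex may play different roles. In a data structure the elements are the edges, so all edges must look alike. Accordingly, we prove undecidability for finite graphs with $H$ vertex-transitive, whether or not the graph sought must be arc-transitive.

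For (i) and (ii), we start from Slobodskoi's theorem on finite groups [15]. The main step embeds coverings of a hypergraph into flag-transitive hypergraphs whose degree does not depend on the size of the covering. It uses voltage graphs [9] and coset constructions in the style of Otto [14] and of Auinger, Bitterlich and Otto [1]. Symmetrisation by permuting coordinates also appears in [7]. For (iii), a prime number serves as the input of a fixed machine. This idea was used by Fu, Miller and Slofstra for quantum correlations [8].

In terms of distributed algorithms, a single-view structure is a configuration in which no process can be singled out by what it sees. Such configurations are the usual obstacle to breaking symmetry. In cases (i)–(iii), our results exclude any computable bound on the number of processes one must inspect to find them.

**Outline.** Section 2 defines views and the single-view problem. Section 3 gives the symmetrisation construction. Section 4 treats the three undecidable cases in turn.

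## 2 Structures and views

### 2.1 Data structures and local first-order logic

A *$D$-data structure* is a tuple $\mathfrak A=(A,f_1,\dots,f_D)$ with $A$ finite and nonempty and $f_i:A\to\mathbb N$. We never need unary predicates. Formulas may use equality and the binary relations $f_i(x)=f_j(y)$. Isomorphisms preserve these relations and their negations, but need not preserve the values. A structure is *transitive* if its automorphism group is transitive on $A$.

The *fields* of $\mathfrak A$ are the pairs $(a,i)$. Two fields are adjacent if they belong to the same element or hold the same value. The ball of radius $r$ around $a$ consists of the fields at distance at most $r$ from a field of $a$. The *$r$-view* of $a$ is the structure, with centre $a$, formed by the elements that have a field in this ball. Their fields outside the ball receive pairwise distinct fresh values. In local first-order logic, $\langle\!\langle\psi\rangle\!\rangle^r_x$ means that the first-order formula $\psi(x)$ holds in the $r$-view of $x$.

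Call $b$ *close* to $a$ if they share a value. We use the following consequences of the definition.

- The 1-view of $a$ contains every $b$ close to $a$, and records which fields of $b$ equal which fields of $a$.
- The 2-view retains all values of these elements.
- The 3-view retains every occurrence of all those values.
- If each value is carried by at most $d$ elements, an $r$-view has at most $(Dd+1)^r$ elements.

### 2.2 The single-view fragment

A finite structure $\mathfrak V$ with a centre is described up to isomorphism by a formula $\chi_{\mathfrak V}(x)$. The *single-view fragment* consists of the sentences $\forall x.\langle\!\langle\chi_{\mathfrak V}\rangle\!\rangle^r_x$. Its satisfiability problem is the following.

> $\mathrm{View}(D,r)$
> **Input:** A $D$-data structure $\mathfrak V$ with a centre.
> **Question:** Is there a $D$-data structure all of whose $r$-views are isomorphic to $\mathfrak V$?

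The problem $\mathrm{TView}(D,r)$ asks for a transitive such structure.

**Remark 1.** Our views are those of [5]. In [4], elements with no field in the ball are kept, with fresh values. Having a field within distance $r$ of the centre is first-order definable, so the same properties are expressible there by relativising $\chi_{\mathfrak V}$.

All our reductions go through the next lemma. Two disjoint sets are *recursively inseparable* if no decidable set contains the first and avoids the second. An undecidable set and its complement are an example.

**Lemma 1.** *Let* Yes *and* No *be recursively inseparable sets of instances. Suppose that from each instance one can compute an integer $d$ and a decidable, isomorphism-invariant property $\Phi$ of $r'$-views of $D'$-data structures, such that:*

1. *for an instance in* Yes*, $\Phi$ holds at every element of some transitive structure in which each value is carried by at most $d$ elements;*
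2. *for an instance in* No*, there is no structure in which $\Phi$ holds at every element.*

*Then $\mathrm{View}(D,r)$ and $\mathrm{TView}(D,r)$ are undecidable for all $D\ge D'$ and $r\ge r'$.*

**Proof.** From an $r$-view with $D$ values, one computes the $r'$-view for the first $D'$ values. We can therefore evaluate $\Phi$ on such views. Suppose that one of the two problems is decidable. List, up to isomorphism, its positive inputs with at most $(Dd+1)^r$ elements, and accept if one of them satisfies $\Phi$.

By condition 2, instances in No are rejected. For an instance in Yes, pad the structure of condition 1 by repeating its last field. It remains transitive, so it has a single view, and this view is on the list. We have separated Yes from No, a contradiction. ∎

### 2.3 Graphs and hypergraphs

Let $k\in\{2,3\}$. A *$k$-graph* is a finite nonempty set of vertices with a family of $k$-element subsets, its edges. Two distinct vertices are *neighbours* if an edge contains both. A *clique* is a set of pairwise neighbours. A *flag* is an ordering of an edge. A $k$-graph is *flag-transitive* if its automorphisms act transitively on flags; for $k=2$ this is called *arc-transitive*.

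The *link* of a vertex $x$ is a graph on the neighbours of $x$. For $k=2$, it is the induced subgraph. For $k=3$, its edges are the pairs $yz$ such that $\{x,y,z\}$ is an edge.

The flags of a $k$-graph with at least one edge form a $k$-data structure, whose values are the vertices. This structure is transitive if the $k$-graph is flag-transitive. Conversely, a $k$-data structure $\mathfrak A$ whose elements each carry $k$ distinct values defines a $k$-graph $X(\mathfrak A)$ on its values, with edges $\{f_1(a),\dots,f_k(a)\}$.

**Example 1.** Take an $m$-regular graph with each edge in $\ell$ triangles. Its flags all have the same 2-view, which depends only on $(m,\ell)$, and every structure with this single view comes from such a graph. Thus $\mathrm{View}(2,2)$ includes the existence problem for the graphs studied in [7].

## 3 Symmetrisation results

We show here how to glue copies of a covering so that every edge plays every role. The copies must remain recognisable, and the degree must not grow with the covering. We first make the edge labels that define the covering equal up to symmetry, and then perform the gluing.

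### 3.1 Lifts and balanced voltages

A *voltage* on a set $V$, in a finite group $Q$, is a map $\gamma:V\times V\to Q$ with $\gamma(u,u)=1$ and $\gamma(v,u)=\gamma(u,v)^{-1}$. It is *flat* on a subset if $\gamma(u,v)\gamma(v,w)=\gamma(u,w)$ for all $u,v,w$ in that subset. For $h:V\to Q$, the voltage $\delta h(u,v)=h(u)^{-1}h(v)$ is flat everywhere.

Suppose that $\gamma$ is flat on each edge of a $k$-graph $K=(V,E)$. The *lift* $K^\gamma$ has vertex set $V\times Q$ and edges
$$\{(v,q\gamma(u,v)):v\in e\}\qquad(u\in e\in E,\ q\in Q).$$

A *pattern* is a $k$-graph without isolated vertices, with a partition of its vertices into *clusters* such that each edge meets at most two clusters. We regard maps and voltages on the set $V_0$ of clusters as maps and voltages on $V$. Such a voltage is flat on every edge.

For the rest of the section, fix a pattern $K=(V,E)$ with $n$ vertices, a finite symmetric group $Q$, and a voltage $\gamma$ on $V_0$ in $Q$.

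**Lemma 2.** *There are a set $T$ with $|T|\le8n^{2n+2}$ and a voltage $\hat\gamma$ on $V$ in $R=Q^T$, flat on each edge, with the following properties.*

1. *For any flags $(e_i)$ and $(e'_i)$ of $K$, some permutation $\theta$ of the coordinates of $R$ satisfies $\theta(\hat\gamma(e_i,e_j))=\hat\gamma(e'_i,e'_j)$ for all $i,j$.*
2. *The set $V\times R$ has a partition whose parts each induce a copy of $K^\gamma$ in $K^{\hat\gamma}$. For all $u,v\in V$ and $q\in R$, the vertices $(u,q)$ and $(v,q\hat\gamma(u,v))$ lie in the same part.*

**Proof.** Every permutation is a product of two permutations of order at most 2. Order the clusters, and for $a<b$ write $\gamma(a,b)=x_{ab}y_{ab}$ with $x_{ab}^2=y_{ab}^2=1$. Let $Z$ consist of $1$ and all these factors, so that $|Z|\le n^2$.

For a voltage $\eta$ on $V_0$, let $[\eta]$ be the matrix whose $(u,v)$-entry is the basis element $[\eta(u,v)]$ of the free abelian group on $Q$. Fix $a<b$. Let $h_{x,y}$ take the value $x$ at $a$, the value $y$ at $b$, and $1$ elsewhere. Put
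$$\Delta_{ab}(x,y)=[\delta h_{x,y}]-[\delta h_{x,1}]-[\delta h_{1,y}]+[\delta h_{1,1}].$$
All entries cancel except those at $(a,b)$ and $(b,a)$. For $x,y\in Z$, the $(a,b)$-entry is $[xy]-[x]-[y]+[1]$. Consequently
$$2\Delta_{ab}(x,y)-\Delta_{ab}(x,x)-\Delta_{ab}(y,y)$$
has entry $2[xy]-2[1]$ at $(a,b)$ and entry $2[yx]-2[1]$ at $(b,a)$. Take $x=x_{ab}$ and $y=y_{ab}$, sum over $a<b$, and add twice the matrix of the trivial voltage. This gives integers $c_h$ with
$$2[\gamma]=\sum_{h:V_0\to Z}c_h[\delta h],\qquad\sum_h|c_h|\le8n^2.\tag{1}$$

Put $c_h=0$ for the maps $h:V\to Z$ that are not constant on clusters. Let the family $(\gamma_t)_{t\in T}$ consist of two copies of $\gamma$ and of $8n^2-c_h$ copies of $\delta h$, for every $h:V\to Z$. Set $\hat\gamma=(\gamma_t)_{t\in T}$.

Call $(\eta(e_i,e_j))_{i,j}$ the *trace* of $\eta$ on the flag $(e_i)$. If $\eta$ comes from $V_0$, this trace is a function of $\eta(a,b)$, where $a,b$ are the possibly equal clusters met by the flag. By (1), the multiset of traces of the $\gamma_t$ is therefore $8n^2$ times the multiset of traces of all $\delta h$ with $h:V\to Z$. The latter does not depend on the flag. This proves property 1, and also that $|T|=8n^2|Z|^n$.

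Let $\iota:Q\to R$ be the diagonal embedding in the two coordinates reserved for $\gamma$. All other coordinates have the form $\delta h$, so there is $\hat h:V\to R$ with
$$\hat\gamma(u,v)=\hat h(u)^{-1}\iota(\gamma(u,v))\hat h(v).$$
The sets $\{(v,z\iota(q)\hat h(v)):v\in V,\ q\in Q\}$, one for each coset $z\iota(Q)$, satisfy property 2. ∎

### 3.2 Gluing the lifts

The group $G=\mathrm{Sym}(V)\times\mathrm{Sym}(T)$ acts on $V$ through its first factor and on $R$ through its second. For a set of edges $E'$ and a voltage $\eta$ in $R$, put $\pi(E',\eta)=(\pi E',\pi\eta)$, where $(\pi\eta)(\pi u,\pi v)=\pi(\eta(u,v))$.

Let $S$ be the orbit of $s_0=(E,\hat\gamma)$. We call its members $s=(E_s,\gamma_s)$ *charts*. Each chart has a lift on $V\times R$. For $z\in R$, the map
$$(v,q)\mapsto(\pi v,z\pi(q))\tag{2}$$
is an isomorphism from the lift of $s$ to the lift of $\pi s$. Hence each lift has a partition as in Lemma 2.2, and we fix one.

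Two charts *agree on* a set $B$ of at most $k$ vertices if their voltages coincide on $B\times B$, and $B$ is an edge of both or of neither. Agreement on a set implies agreement on its subsets.

Let permutations of $S$ act on the right. Consider a $k$-element set $F\subseteq V$ and a permutation $p$ of $S$ such that $s\cdot p$ agrees with $s$ on $F$ for every $s$. Define
$$[F,p]\in\prod_{B\subseteq V}\mathrm{Sym}(S)$$
to have coordinate $p$ at each $B\subseteq F$, and the identity elsewhere. Let $P$ be the group generated by all these elements. Let $P_B$ be the subgroup generated by those with $B\subseteq F$, and write $P_v$ for $P_{\{v\}}$. In particular, $P_B$ is trivial when $|B|>k$.

To $g\in P$ we attach the chart $s(g)=s_0\cdot g_\emptyset$. By the choice of the generators,
$$g^{-1}h\in P_B\text{ and }|B|\le k\quad\Longrightarrow\quad s(g)\text{ and }s(h)\text{ agree on }B.\tag{3}$$

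The next lemma is an instance of the retraction arguments used in [1].

**Lemma 3.** *For nonempty $B$, we have $P_B=\bigcap_{v\in B}P_v$. Moreover, cosets $g_vP_v$ $(v\in B)$ that meet pairwise have a common element.*

**Proof.** Define $\rho_v(g)_B=g_{B\cup\{v\}}$. This homomorphism fixes $[F,p]$ if $v\in F$, and sends it to $1$ otherwise. So the $\rho_v$ are commuting idempotent endomorphisms of $P$. The image of $\prod_{v\in B}\rho_v$ is $P_B$, and it is also the set of common fixed points of these $\rho_v$. This gives the first claim.

For the second, we use induction on $|B|\ge2$. Choose $u\in B$. By induction and a translation, we may assume that $g_v=1$ for $v\ne u$. Let $g\in g_uP_u$ and $v\in B\setminus\{u\}$. There is $p\in P_u$ with $gp\in P_v$. Then
$$\rho_v(g)=gp\,\rho_v(p)^{-1}\in gP_u.$$
Thus each such $\rho_v$ maps $g_uP_u$ into itself. Applying all of them to $g_u$ gives a common element. ∎

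We now define a $k$-graph $\Lambda$. Its vertices are the triples $(v,gP_v,q)$ with $v\in V$, $g\in P$ and $q\in R$. For each $g\in P$, we copy the lift of $s(g)$ along the injection
$$(v,q)\mapsto(v,gP_v,q),$$
and call the image *block $g$*. The edges of $\Lambda$ are all the edges so copied. The images of the parts of the fixed partitions are called *sheets*.

**Lemma 4.** *Every sheet induces a copy of $K^\gamma$. Every clique lies in a sheet, and this sheet is unique if the clique has more than $k$ vertices.*

**Proof.** Suppose that an edge copied into block $h$ has all its vertices in block $g$. Let $F$ be the set of their first coordinates. Then $g^{-1}h\in P_F$ by Lemma 3. By (3), the edge is also one of those copied into block $g$. So blocks are induced copies of lifts, which proves the first claim.

Let $(v,g_vP_v,q_v)$, for $v\in B$, be the vertices of a clique. Their first coordinates are indeed distinct, since this is so within each edge. The cosets meet pairwise, so they have a common element $g$, and the clique lies in block $g$. Two of its vertices lie in an edge of some block $h$. By (3),
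$$q_v=q_u\gamma_{s(h)}(u,v)=q_u\gamma_{s(g)}(u,v).$$
By Lemma 2.2, they lie in the same sheet of block $g$. Finally, if $|B|>k$, then $P_B$ is trivial and $g$ is unique. ∎

**Lemma 5.** *The $k$-graph $\Lambda$ is flag-transitive.*

**Proof.** For $\pi\in G$ and $p\in\mathrm{Sym}(S)$, define $\pi(p)$ by $(\pi s)\cdot\pi(p)=\pi(s\cdot p)$. For $g\in P$, put $\pi(g)_{\pi B}=\pi(g_B)$. This sends $[F,p]$ to $[\pi F,\pi(p)]$, so it is an automorphism of $P$ taking $P_v$ to $P_{\pi v}$.

Suppose that $s(h)=\pi s_0$. Then $s(h\pi(g))=\pi s(g)$ for every $g$. By (2), for each $z\in R$ the map
$$(v,gP_v,q)\mapsto(\pi v,\ h\pi(g)P_{\pi v},\ z\pi(q))\tag{4}$$
carries block $g$ isomorphically to block $h\pi(g)$. It is therefore an automorphism of $\Lambda$.

Fix a flag $(e_i)$ of $K$. We map the flag $(e_i,P_{e_i},\hat\gamma(e_1,e_i))_i$ to an arbitrary flag of $\Lambda$. The latter has the form
$$(a_i,\ gP_{a_i},\ z\gamma_{s(g)}(a_1,a_i))_i,$$
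where $F=\{a_1,\dots,a_k\}$ is an edge of $s(g)$. Write $s(g)=\pi's_0$ and $a_i=\pi'e'_i$. Lemma 2.1 provides $\pi''\in G$ such that $\pi''e_i=e'_i$ and $\pi''s_0$ agrees with $s_0$ on $\{e'_1,\dots,e'_k\}$. Thus $\pi=\pi'\pi''$ sends $e_i$ to $a_i$, and $\pi s_0$ agrees with $s(g)$ on $F$.

Let $p$ exchange $\pi s_0$ and $s(g)$ and fix all other charts. Put $h=g[F,p]$. Then $s(h)=\pi s_0$ and $hP_{a_i}=gP_{a_i}$ for all $i$. So (4) is the required automorphism. ∎

The neighbours of $(u,gP_u,q)$ have the form $(v,hP_v,q\gamma_{s(h)}(u,v))$, so there are at most $n|P|$ of them. Since $|P|\le(|S|!)^{2^n}$ and $|S|\le n!\,|T|!$, this number is bounded in terms of $n$ alone. We have proved the following.

**Theorem 1.** *There is a computable function $d$ with this property. Let $K$ be a pattern with $n$ vertices, and let $\gamma$ be a voltage on its clusters in a finite symmetric group. Then there is a finite flag-transitive $k$-graph $\Lambda$, with a family of vertex sets called sheets, such that:*

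1. *every vertex has at most $d(n)$ neighbours;*
2. *every sheet induces a copy of $K^\gamma$;*
3. *every clique lies in a sheet, which is unique for cliques with more than $k$ vertices.*

As $\Lambda$ has no isolated vertices, it is also vertex-transitive.

## 4 Undecidability results

### 4.1 Preliminary results: finite coverings

The first two reductions start from the following theorem.

**Theorem 2** (Slobodskoi [15]). *It is undecidable, given a finite presentation of a group $\Gamma$ and a word $w$, whether $w$ has a nontrivial image in some finite quotient of $\Gamma$.*

We call an instance *positive* if such a quotient exists.

**Lemma 6.** *From an instance one can compute a finite connected two-dimensional simplicial complex $C$ and a 3-cycle $\tau$ in it such that:*

1. *$\pi_1(C)\cong\Gamma$, and $\tau$ represents the conjugacy class of $w$;*
2. *the graph of $C$ has no clique of size 4, and $\tau$ is its only triangle that is not a face;*
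3. *each edge lies in a face, and distinct edges lie in distinct sets of faces;*
4. *for each vertex $a$, the edges $bc$ such that $abc$ is a face form a connected graph.*

**Proof.** We may assume that $w$ is a nonempty word. Add the trivial relators $xyy^{-1}x^{-1}$, where $x,y$ range over the generators and their inverses. Form the presentation complex, and attach an annulus by gluing one boundary circle along $w$. The resulting space has fundamental group $\Gamma$. Thanks to the added relators, it is covered by closed 2-cells and has no local cut point. So in any triangulation, each edge lies in a face and property 4 holds.

Triangulate the space so that the free boundary circle of the annulus is a 3-cycle $\tau$. Then subdivide barycentrically, leaving the three edges of $\tau$ unsplit. Now old vertices are adjacent only along $\tau$, no two edge centres are adjacent, and no two face centres are adjacent. A triangle with at most one old vertex is therefore a face. The ends of an edge of $\tau$ have just two common neighbours, namely the third vertex of $\tau$ and one face centre, and these are not adjacent. This gives property 2.

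Two distinct edges share at most one face. In each face, the two edges at the face centre lie in a further face. This gives property 3. ∎

An *opening* of $C$ is a finite nonempty graph with a map to the vertices of $C$, subject to two conditions. First, the neighbours of each vertex map bijectively onto the neighbours of its image. Second, all lifts of face boundaries are closed walks, whereas no lift of $\tau$ is closed.

**Lemma 7.** *If $C$ has an opening, the instance is positive. If the instance is positive, there is a voltage on the vertices of $C$, in a finite symmetric group, that is flat on every face and is not flat on $\tau$.*

**Proof.** In an opening, lifting of walks defines an action of $\pi_1(C)$ on a finite fibre, and $\tau$ acts nontrivially.

For the second claim, embed a suitable finite quotient in a symmetric group and choose a spanning tree of $C$. Give each oriented edge the image of the loop that it determines with the tree. Give all other pairs the value $1$. ∎

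### 4.2 Radius 3 and two data values

We decorate $C$ so that links identify its faces, and then apply Theorem 1 with $k=2$.

Let $m$ be the number of vertices of $C$, and number its edges $1,2,\dots$. The pattern $K$ contains the graph of $C$, with one cluster for each vertex. For the $i$-th edge $ab$, add $2^im$ *auxiliary* vertices to the cluster of $a$. Join each of them to $a$, to $b$, and to every $c$ such that $abc$ is a face. These vertices $c$ are pairwise nonadjacent by Lemma 6.2.

Let $L_v$ be the link of $v$ in $K$, from which we delete the opposite edge of $\tau$ if $v$ lies on $\tau$. A voltage $\gamma$ as in Lemma 7 is flat on every triangle of $K$ except $\tau$. Hence the link of $(v,q)$ in $K^\gamma$ is isomorphic to $L_v$.

The *weight* of a triangle in a graph is the number of common neighbours of its three vertices. It can be read in the link of any of them. In $K$, a face with edges numbered $i,j,l$ has weight $(2^i+2^j+2^l)m$, which identifies the face. Every other triangle has weight less than $m$. As $\tau$ has weight 0, the deletions above do not change the weights read in the $L_v$.

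**Lemma 8.** *Each $L_v$ is connected. In it, the neighbours of each vertex induce a nonempty connected graph.*

**Proof.** For the second claim, we list the vertices that complete an edge of $K$ to a triangle other than $\tau$.

For an edge $ab$ of $C$, they include the vertices $c$ with $abc$ a face. They also include the auxiliary vertices of $ab$, which are adjacent to all those $c$. The remaining ones are the auxiliary vertices of the edges $ac$ and $bc$ of these faces, which are adjacent to $c$.

Now let $z$ be auxiliary for $ab$. For the edges $za$ and $zb$, we get a star centred at $b$ or $a$, respectively. For an edge $zc$, we get the edge $ab$.

The first claim is clear for auxiliary $v$. For a vertex of $C$, it follows from Lemma 6.4, since each auxiliary vertex of $L_v$ is adjacent in $L_v$ to a vertex of $C$. ∎

In a graph $H$, take the least equivalence relation on edges that identifies the three edges of each triangle. A *piece* is the subgraph formed by one class. Call $H$ *good* if every piece is an induced subgraph isomorphic to some $L_v$, and at least one piece is isomorphic to $L_a$ for a vertex $a$ of $C$.

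**Lemma 9.** *If the instance is positive, some finite arc-transitive graph of degree at most $d(|V(K)|)$ has only good links.*

**Proof.** Apply Theorem 1 to $K$ and the voltage of Lemma 7. Let $x$ be a vertex of $\Lambda$. Each triangle at $x$ lies in a unique sheet, and each clique of size 4 lies in a sheet. So every piece of the link of $x$ is contained in a sheet through $x$.

Conversely, the link of $x$ within a sheet is an induced copy of some $L_v$, and its edges are all equivalent by Lemma 8. The pieces are therefore exactly these copies. By vertex-transitivity, every $L_v$ occurs at $x$. ∎

**Lemma 10.** *If some finite nonempty graph $X$ has only good links, the instance is positive.*

**Proof.** We first separate the pieces. For an edge $xy$, let $X_{xy}$ be the graph induced on the common neighbours of $x$ and $y$.

Let $W$ be a piece of the link of $x$ that contains $y$. The neighbours of $y$ in $W$ form a connected component of $X_{xy}$. Indeed, they are connected by Lemma 8, and closed under adjacency in $X_{xy}$ by the definition of a piece. Conversely, each component of $X_{xy}$ arises in this way from exactly one piece.

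Let $X'$ have as vertices the pairs $(x,W)$, with $W$ a piece of the link of $x$. Join $(x,W)$ to $(y,W')$ if $y\in W$, $x\in W'$, and the two pieces define the same component of $X_{xy}$. The neighbours of $(x,W)$ then correspond bijectively to the vertices of $W$.

If $yz$ is an edge of $W$, the neighbours corresponding to $y$ and $z$ both define the component of $X_{yz}$ that contains $x$, so they are adjacent. If $y,z\in W$ are not adjacent in $W$, they are not adjacent in $X$, because $W$ is induced. Thus the link of $(x,W)$ in $X'$ is isomorphic to $W$.

Call a triangle of $X'$ *heavy* if its weight is at least $m$. Its *type* is the face of $C$ with that weight. Let $X''$ consist of the vertices and edges of the heavy triangles. It is nonempty by the definition of a good graph.

For $x\in X''$, choose an isomorphism from its link in $X'$ to some $L_a$. Here $a$ must be a vertex of $C$, and we map $x$ to $a$. The isomorphism matches the heavy triangles at $x$ with the faces at $a$, according to their types. It also matches the edges of $X''$ at $x$ with the edges of $C$ at $a$. By Lemma 6.3, the edge matched with $xy$ is determined by the types of the heavy triangles containing $xy$. It is thus the same from both ends.

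The three edges of a heavy triangle of type $abc$ are matched with three distinct edges of that face. Its corners are therefore mapped to $a$, $b$ and $c$ accordingly. It follows that the map is bijective on neighbours and that faces lift to closed walks. No lift of $\tau$ is closed, because its edges were deleted from the links. So $X''$ is an opening, and Lemma 7 applies. ∎

**Theorem 3.** *It is undecidable, given a finite vertex-transitive graph $H$, whether some finite graph has all its links isomorphic to $H$. This remains so if that graph must be arc-transitive.*

**Proof.** The links of the graph in Lemma 9 are all isomorphic, and they are vertex-transitive by arc-transitivity. Hence, by Lemmas 9 and 10, an instance is positive exactly when some good vertex-transitive $H$ with at most $d(|V(K)|)$ vertices receives a positive answer. This holds for either version of the question. These graphs $H$ can be listed, so Theorem 2 applies. ∎

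We return to data structures. Let $\Phi$ say that the two values of an element are distinct and have good links in the graph of value pairs. The 3-view determines this property. If $\Phi$ holds throughout $\mathfrak A$, Lemma 10 applies to $X(\mathfrak A)$. For a positive instance, the flags of the graph in Lemma 9 form a transitive structure satisfying $\Phi$ everywhere, in which each value is carried by at most $2d(|V(K)|)$ elements. Lemma 1 now gives the result.

**Theorem 4.** *For all $D\ge2$ and $r\ge3$, the problems $\mathrm{View}(D,r)$ and $\mathrm{TView}(D,r)$ are undecidable.*

### 4.3 Radius 2 and three data values

We now take $k=3$. The 2-view of an element shows the links of its three values, including the vertices that these links share. We store pointers in the links and use the view to compare them.

The new pattern $K$ contains the vertices of $C$. For each such vertex $a$, add a set $Z_a$ of three vertices. For each neighbour $b$ of $a$ in $C$ and each $y\in\{b\}\cup Z_b$, add a set $U_{a,y}$. Choose the sizes of the sets $U_{a,y}$ to be pairwise distinct positive multiples of 4. The cluster of $a$ consists of $a$, $Z_a$ and the sets $U_{a,y}$.

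Let $J_a$ be the following graph on $Z_a$, these vertices $y$, and the sets $U_{a,y}$. Each vertex of $Z_a$ is joined to all other vertices, and each $y$ is joined to all of $U_{a,y}$. The edges of $K$ are the triples $\{a\}\cup e$, where $e$ is an edge of $J_a$. Each of them meets at most two clusters.

The link of $a$ in $K$ is $J_a$ together with, for each neighbour $b$, the edges from $b$ to $Z_b\cup U_{b,a}$. In this link, let $M_a$ be the graph induced on the common neighbours of $Z_a$. It is a forest in which the vertices of $U_{a,y}$ are leaves, and $y$ has degree $|U_{a,y}|+1$ or $|U_{a,y}|+3$. So the degrees identify $a$ and each $y$. No vertex of $M_a$ is adjacent to all the others.

In any 3-graph, an *anchor of type $a$* is a pair $\alpha=(x,Z)$, where $Z$ is a triangle in the link of $x$ whose common neighbours in that link induce a copy of $M_a$. We call $x$ its *base*. For a neighbour $b$ of $a$, let $\alpha\cdot b$ be the pair corresponding to $(b,Z_b)$ in this copy.

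**Lemma 11.** *The anchors of $K$ are the pairs $(a,Z_a)$.*

**Proof.** Let $(x,Z)$ be an anchor. Since each $M_a$ has an edge, the link of $x$ contains a clique of size 5.

Suppose that $x$ is not a vertex of $C$. Every edge of its link then has an end in $C$, so the clique contains four vertices of $C$. Two of them lie outside the cluster of $x$. This gives an edge of $K$ meeting three clusters, which is impossible.

So $x$ is a vertex $a$ of $C$. The vertices of the sets $U_{b,a}$ have degree 1 in its link. Hence $Z$ and its common neighbours lie in $J_a$. If $Z\ne Z_a$, a vertex of $Z_a\setminus Z$ is a common neighbour adjacent to all the others, which is also impossible. ∎

For an anchor $\alpha$ of type $a$ and a neighbour $b$ of $a$, consider the following conditions.

- **(A1)** The pair $\alpha\cdot b$ is an anchor of type $b$, and $(\alpha\cdot b)\cdot a=\alpha$.
- **(A2)** For each triangle $abc$ of $C$, we have $(\alpha\cdot b)\cdot c=\alpha\cdot c$ if and only if $abc$ is a face.

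They depend only on the edges that contain the base of $\alpha$ or the base of $\alpha\cdot b$. These two bases lie in a common edge.

Let $\Phi$ say that the three values of an element are distinct, that the first is the base of an anchor, and that (A1) and (A2) hold whenever both bases are among its values. Anchors are taken in the 3-graph of value triples. The 2-view determines $\Phi$.

**Lemma 12.** *If $\Phi$ holds throughout some structure, the instance is positive. For a positive instance, $\Phi$ holds throughout a transitive structure in which each value is carried by at most $3d(|V(K)|)^2$ elements.*

**Proof.** If $\Phi$ holds throughout $\mathfrak A$, then $X(\mathfrak A)$ has anchors, and all of them satisfy (A1) and (A2). Join each anchor $\alpha$ to the anchors $\alpha\cdot b$, and map it to its type. This is an opening, so Lemma 7 applies.

For a positive instance, take $\gamma$ from Lemma 7. The map $y\mapsto(y,q\gamma(v,y))$ is an isomorphism from the link of $v$ in $K$ to that of $(v,q)$ in $K^\gamma$. By Lemma 11, the anchors of $K^\gamma$ are the pairs $\alpha(a,q)=((a,q),Z_a\times\{q\})$. They satisfy
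$$\alpha(a,q)\cdot b=\alpha(b,q\gamma(a,b)),$$
so (A1) and (A2) hold in $K^\gamma$.

Now take $\Lambda$ from Theorem 1, and let $Z$ be a triangle in the link of a vertex $x$. The clique $\{x\}\cup Z$ has four vertices, so it lies in a unique sheet. Each common neighbour of $Z$ in the link extends this clique, and hence lies in the same sheet. Since sheets are induced, the anchors of $\Lambda$ are exactly those of its sheets, with the same types and the same operations $\alpha\mapsto\alpha\cdot b$.

Thus (A1) and (A2) hold in $\Lambda$. By vertex-transitivity, every vertex is the base of an anchor. The flags of $\Lambda$ form the required structure. ∎

Combining Lemma 12 with Theorem 2 and Lemma 1, we obtain the second case.

**Theorem 5.** *For all $D\ge3$ and $r\ge2$, the problems $\mathrm{View}(D,r)$ and $\mathrm{TView}(D,r)$ are undecidable.*

### 4.4 Radius 1 and a fixed number of data values

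A 1-view records only how many elements realise each pattern of equalities with the centre. For fixed $D$, there are boundedly many patterns, so the instance must be encoded in the counts. We encode it in a prime $p$. This prime will successively be the characteristic of a ring, the order of a group element, and the order of a Latin square.

Fix a deterministic Turing machine with a one-way infinite tape. Let Yes and No be the sets of primes $p$ for which it accepts, respectively rejects, the input $1^{p-1}$. We choose the machine so that these sets are recursively inseparable. For example, on the $i$-th prime it may run the $i$-th program on input $i$, accepting on output 0 and rejecting on output 1.

The next proof obtains a finite algebraic model by truncating a halting computation, an idea familiar from finite semigroups [10].

**Lemma 13.** *There are a finitely presented associative ring $\Omega$ with unit and an element $e\in\Omega$ such that:*

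1. *for $p\in$* Yes*, some finite-dimensional $\mathbb F_p$-space is an $\Omega$-module on which $e$ acts as a nonzero map;*
2. *for $p\in$* No*, we have $e\in p\Omega$.*

**Proof.** Write the computation on $1^{p-1}$ as a table with cells $(i,j)\in\mathbb N^2$. Row $j=0$ is
$$\triangleright\ I^{p-1}\ B\ B\ B\cdots,$$
and these three symbols occur in no other row. Row $j\ge1$ consists of a marker $\vdash$, used only in column 0, followed by the configuration after $j-1$ steps. Halting configurations are repeated. The entry at $(i+1,j+1)$ is a fixed function $f$ of the entries at $(i,j)$, $(i+1,j)$ and $(i+2,j)$. Call a symbol *active* if it is $\triangleright$ or carries the head in a nonhalting state.

Take noncommuting generators $u,v,h$, and a generator $e_s$ for each symbol $s$. Put $e=e_\triangleright$. A vector $z$ *shows* $s$ if $e_sz=z$. Consider the following rules, required for all $z$.

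- **(R1)** We have $uvz=vuz$, the vector $ez$ shows $\triangleright$, and $hz$ shows $I$.
- **(R2)** If $z$ shows $\triangleright$, then $hz=0$. If $z$ shows $\triangleright$ or $I$, then $huz=u(h+1)z$.
- **(R3)** If $z$ shows $I$ and $huz=0$, then $uz$ shows $B$. If $z$ shows $B$, so does $uz$.
- **(R4)** If $z$ shows $\triangleright$ or $\vdash$, then $vz$ shows $\vdash$. If $z,uz,u^2z$ show $a,b,c$, then $uvz$ shows $f(a,b,c)$.
- **(R5)** If $z$ shows a rejecting symbol, then $z=0$. If $z$ shows an active symbol and $uvz=0$, then $z=0$.

These are finitely many implications of the form
$$\alpha_1z=\dots=\alpha_lz=0\ \Longrightarrow\ \beta z=0,$$
where $l\ge0$ and $\alpha_i,\beta$ are integer polynomials in the generators. For each implication, add fresh generators $y_1,\dots,y_l$ and the relation $\beta=\sum_iy_i\alpha_i$. This defines $\Omega$.

Every $\Omega$-module obeys the rules. Conversely, linear maps on a vector space that obey the rules extend to an $\Omega$-module structure. Indeed, each $\beta$ then factors through the linear map $z\mapsto(\alpha_iz)_i$.

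*Proof of 1.* The table has no rejecting symbol and only finitely many active cells. Choose $N\ge p$ such that $i+j+2\le N$ for every active cell. Take the $\mathbb F_p$-space whose basis consists of the cells with $i+j\le N$.

Let $u$ increase $i$ and $v$ increase $j$, with result 0 outside this region. Let $e_s$ project onto the cells holding $s$. Let $h$ multiply $(i,0)$ by $i$ for $1\le i<p$, and annihilate all other cells.

A vector shows $s$ exactly when it is supported on cells holding $s$. The shifts never merge cells, so the rules can be checked cell by cell. Rules (R1) and (R2) are immediate, using $p=0$ at the cell $(p-1,0)$. This is the only $I$-cell annihilated by $hu$, which gives (R3). For (R4), a cell that survives $uv$ also survives $u$ and $u^2$. Rule (R5) holds by the choice of $N$. Finally, $e$ fixes the cell $(0,0)$.

*Proof of 2.* In the module $\Omega/p\Omega$, put $z_{ij}=u^iv^je$. We claim that $z_{ij}$ shows the entry of cell $(i,j)$.

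The vector $z_{00}$ shows $\triangleright$, and $hz_{00}=0$. Suppose that $i<p$, that $z_{i0}$ shows $\triangleright$ or $I$, and that $hz_{i0}=iz_{i0}$. By (R2), $hz_{i+1,0}=(i+1)z_{i+1,0}$. If $i+1<p$, this factor is invertible, so $z_{i+1,0}$ shows $I$ by (R1). If $i+1=p$, then (R3) makes this vector, and all later ones in row 0, show $B$. Rule (R4) gives the other rows by induction.

By (R5), the vector at a rejecting cell is zero. Suppose that the vector at the head in row $j+1$ is zero, and that row $j$ has an active cell $(i,j)$. The head in row $j+1$ lies in a column at most $i+1$. Applying a power of $u$ gives $uvz_{ij}=z_{i+1,j+1}=0$, so $z_{ij}=0$ by (R5). Going back from the first rejecting row, we reach $z_{00}=0$. This means that $e\in p\Omega$. ∎

**Lemma 14.** *There are a finitely presented group $\Gamma$ and elements $c,w\in\Gamma$ such that:*

1. *for $p\in$* Yes*, in some finite quotient $c$ has order $p$ and $w\ne1$;*
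2. *for $p\in$* No*, the element $w$ lies in the normal closure of $c^p$.*

**Proof.** The Steinberg group $\mathrm{St}_n(\Omega)$ has generators $x_{ij}(a)$, for distinct $i,j\in\{1,\dots,n\}$ and $a\in\Omega$. Its relations are
$$x_{ij}(a)x_{ij}(b)=x_{ij}(a+b),$$
$$[x_{ij}(a),x_{jl}(b)]=x_{il}(ab)\quad(i\ne l),$$
$$[x_{ij}(a),x_{kl}(b)]=1\quad(j\ne k,\ i\ne l).$$
Krstić and McCool [13] proved that this group is finitely presented whenever $n\ge4$ and the ring is finitely presented. Take $\Gamma=\mathrm{St}_5(\Omega)$, $c=x_{12}(1)$ and $w=x_{12}(e)$.

For property 1, map the generators to elementary matrices over the endomorphism ring of the module in Lemma 13.1.

For property 2, write $e=pa$. The normal closure of $c^p=x_{12}(p)$ contains $[x_{12}(p),x_{23}(a)]=x_{13}(e)$. It therefore contains $[x_{13}(e),x_{32}(1)]=w$. ∎

Choose a finite set $\Xi\subseteq\Gamma$, closed under inverses, that contains $1,c,w$, the generators of a finite presentation, and all prefixes of its relators. Then $\Gamma$ is presented by $\Xi$ and the equations $xy=z$ that hold among elements of $\Xi$.

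Put $D_0=|\Xi|+6$. We name the fields $f_x$ (for $x\in\Xi$), $\mathrm{row}$, $\mathrm{col}$, $\mathrm{sym}$, $\mathrm{sq}$, $\mathrm{col}'$ and $\mathrm{sym}'$. We write $\mathrm{id}$ for the field indexed by the identity of $\Gamma$. The *row* of $a$ is the set of elements with the same value as $a$ in the field $\mathrm{row}$. Its *column*, *symbol class* and *square* are defined likewise from $\mathrm{col}$, $\mathrm{sym}$ and $\mathrm{sq}$.

Let $\Phi_p$ be the following property of an element $a$.

- **(F1)** For each $x\in\Xi$, exactly one element $b$ has $\mathrm{id}(b)=f_x(a)$. We denote it by $a\cdot x$.
- **(F2)** Whenever $xy=z$ in $\Xi$, we have $f_y(a\cdot x)=f_z(a)$. Moreover, $a\cdot w\ne a$.
- **(F3)** The row, column and symbol class of $a$ have $p$ elements each, and any two of them meet only in $a$. They are contained in the square of $a$, which has $p^2$ elements.
- **(F4)** We have $\mathrm{row}(a\cdot c)=\mathrm{row}(a)$, $\mathrm{col}(a\cdot c)=\mathrm{col}'(a)$ and $\mathrm{sym}(a\cdot c)=\mathrm{sym}'(a)$. The field $\mathrm{col}'$ is constant on the column of $a$, and $\mathrm{sym}'$ is constant on its symbol class.

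These conditions only count elements close to $a$ according to their equalities with $a$. So the 1-view determines $\Phi_p$.

**Lemma 15.** *For $p\in$* Yes*, $\Phi_p$ holds throughout a transitive structure in which each value is carried by at most $|\Xi|+p^2$ elements. For $p\in$* No*, it holds throughout no structure.*

**Proof.** Let $p\in$ Yes, and take the quotient $Q$ of Lemma 14.1. The universe is the group $Q\times\langle t\rangle$, where $t$ has order $p$. The values are names for elements and cosets. Put $f_x(a)=ax$ and
$$\mathrm{row}(a)=a\langle c\rangle,\quad\mathrm{col}(a)=a\langle t\rangle,\quad\mathrm{sym}(a)=a\langle ct\rangle,\quad\mathrm{sq}(a)=a\langle c,t\rangle.$$
Also put $\mathrm{col}'(a)=\mathrm{col}(ac)$ and $\mathrm{sym}'(a)=\mathrm{sym}(ac)$. Since $\langle c,t\rangle\cong(\mathbb Z/p\mathbb Z)^2$ and $w\ne1$ in $Q$, conditions (F1)–(F4) hold, as does the stated bound. Left multiplications are automorphisms, so the structure is transitive.

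Now suppose that $\Phi_p$ holds throughout some structure. By (F1) and (F2), the maps $a\mapsto a\cdot x$ define an action of $\Gamma$ in which $w$ is nontrivial. We show that $c^p$ acts trivially. By Lemma 14.2, this excludes $p\in$ No.

By (F3), each square splits into $p$ rows, into $p$ columns and into $p$ symbol classes. Within a square, two classes of different kinds meet in exactly one element. By (F4), $c$ preserves each row, permutes the columns and permutes the symbol classes.

Suppose that a power $c^j$ fixes an element. It preserves the column of that element. As it preserves all rows, it fixes this column pointwise. Every symbol class of the square meets the column, so it is preserved too. An element of the square is determined by its row and its symbol class, so $c^j$ fixes the whole square pointwise.

It follows that all orbits of $c$ in a square have the same length. A row is a union of such orbits, so this length divides $p$. ∎

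Lemmas 1 and 15 give the last case.

**Theorem 6.** *There is a constant $D_0$ such that, for all $D\ge D_0$ and $r\ge1$, the problems $\mathrm{View}(D,r)$ and $\mathrm{TView}(D,r)$ are undecidable.*

**Remark 2.** In the cases covered by Theorems 4, 5 and 6, the size of a smallest model has no computable bound in terms of the view. Such a bound would decide the problem by exhaustive search.
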